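# Wasserstein Gradient Flows of MMD Functionals with the Positive Distance Kernel: Existence and Generic Uniqueness without Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum mean discrepancy (MMD) functional for the kernel $K(x,y)=|x-y|$ and an arbitrary reference measure $\nu\in\mathcal P_2(\mathbb R)$. In general it is not semiconvex along geodesics. Duong, Rux, Stein and Steidl added a Sobolev term and obtained, for initial quantile functions in $H^1(0,1)$, generalized minimizing movements which solve an inclusion for the limiting subdifferential. We prove that a Wasserstein gradient flow exists for every initial measure in $\mathcal P_2(\mathbb R)$, with or without the Sobolev term. For all but countably many translates of any initial measure, the flow is unique, is the limit of the entire minimizing movement scheme, and is stable under perturbations of all data. Without regularization, the scheme with step size $\tau$ converges in $W_p$ with order $\tau^{1/p}$ for almost every translate. Examples show that this order and the size of the exceptional set are optimal, and that an exceptional minimizing movement need not be a gradient flow.

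## 1 Introduction

Gradient flows of the MMD in the Wasserstein space serve as models of interacting particles and as tools in generative modeling. This paper deals with the positive distance kernel on the real line. For a reference measure $\nu\in\mathcal P_2(\mathbb R)$, the functional is, up to a constant,

$$
\mathcal F_\nu^+(\mu)=\frac12\iint|x-y|\,d\mu(x)\,d\mu(y)-\iint|x-y|\,d\mu(x)\,d\nu(y).\tag{1}
$$

Its flow describes mass which attracts itself and is repelled by $\nu$.

For the opposite sign, the functional is geodesically convex on the line, and its flow is well understood [6, 10]. Recent work on negative kernels in higher dimensions gives well-posedness for densities [8, 16] and curves of maximal slope for sufficiently regular reference measures [9]. For the positive sign, the first term of (1) alone is treated in [3]. If $\nu$ has a bounded density, then (1) is semiconvex and the theory of [1] applies. Semiconvexity already fails for $\nu=\delta_0$.

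The strongest result we know for general $\nu$ is due to Duong, Rux, Stein and Steidl [5, Theorem 3.10]. They add $\frac\lambda2|Q_\mu|^2_{H^1(0,1)}$ to (1), where $\lambda>0$ and $Q_\mu$ is the quantile function of $\mu$. For $Q_{\mu_0}\in H^1(0,1)$, they show that the minimizing movement scheme has convergent subsequences, whose limits solve a Cauchy problem for the *limiting* subdifferential. The hypothesis forces the support of $\mu_0$ to be a compact interval. Their theorem gives neither a Wasserstein gradient flow nor uniqueness. They do not expect such a flow to exist in general, and they leave the convergence of the unregularized scheme open, see [5, Section 3.3 and Remark 3.11].

We allow every $\lambda\ge0$ and all $\mu_0,\nu\in\mathcal P_2(\mathbb R)$, and obtain the following.

- **Existence.** A Wasserstein gradient flow starting in $\mu_0$ always exists, see Theorem 3.4. It cannot always be obtained from the minimizing movement scheme, see Example 4.3.
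- **Uniqueness and convergence.** For all but countably many translates of $\mu_0$, the flow is unique and the entire scheme converges to it, see Theorem 3.11. The same theorem covers the limit $\lambda\downarrow0$ and gives a sharp Osgood condition on $\nu$ under which there are no exceptions.
- **Optimal rate.** For $\lambda=0$ and almost every translate, the error of the scheme in $W_p$ is $O(\tau^{1/p})$, see Theorem 4.1 and Example 4.2.

The proofs use the pointwise order of quantile functions in place of convexity, and several ingredients have precedents. Our comparison principle rests on the complete accretivity of Bénilan and Crandall [2]. Solutions of monotone equations which avoid the discontinuities of the nonlinearity go back to Krasnosel'skii and Pokrovskii [13], see also [12]. Generic uniqueness through an ordered family of solutions is familiar from level set flows [11], and Lions and Seeger [14] use it for ordinary differential equations with increasing vector fields. The error estimate uses the projection formula for sticky particles in the form proved by Natile and Savaré [15].

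**Outline of the paper.** Section 2 fixes the notions of solution and passes to quantile functions. Section 3 develops the comparison principle and proves the two main results, Theorems 3.4 and 3.11. Section 4 contains the error estimate and two explicit computations of the scheme. Two proofs along known lines are given in the appendix.

## 2 Wasserstein Gradient Flows

Throughout, "increasing" means non-decreasing. We write $\|\cdot\|_p$ for the norm of $L_p(0,1)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2=L_2(0,1)$. The Lebesgue measure on an interval $I$ is $\Lambda_I$.

### 2.1 Flows on $\mathcal P_2(\mathbb R)$

For $\mu\in\mathcal P_2(\mathbb R)$, let

$$
R_\mu^-(x)=\mu((-\infty,x)),\qquad R_\mu^+(x)=\mu((-\infty,x]),\qquad Q_\mu(s)=\min\{x:R_\mu^+(x)\ge s\}.
$$

The map $\mu\mapsto Q_\mu$ is a bijection onto the closed convex cone $\mathcal C\subset L_2$ of increasing functions, and $W_p(\mu,\eta)=\|Q_\mu-Q_\eta\|_p$. The unique optimal plan for $W_2$ is $\pi_{\mu,\eta}=(Q_\mu,Q_\eta)_\#\Lambda_{(0,1)}$.

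Let $\mathcal F\colon\mathcal P_2(\mathbb R)\to(-\infty,\infty]$. A function $\xi\in L_2(\mu)$ belongs to the *reduced Fréchet subdifferential* $\partial\mathcal F(\mu)$ if $\mathcal F(\mu)<\infty$ and

$$
\mathcal F(\eta)\ge\mathcal F(\mu)+\int\xi(x)(y-x)\,d\pi_{\mu,\eta}(x,y)+o(W_2(\mu,\eta)).
$$

A *Wasserstein gradient flow* is a continuous curve $\gamma\colon[0,\infty)\to\mathcal P_2(\mathbb R)$, of class $AC^2_{\rm loc}$ on $(0,\infty)$, whose minimal velocity field satisfies $v_t\in-\partial\mathcal F(\gamma_t)$ for a.e. $t$. This is the notion used in [5].

The *minimizing movement scheme* with step size $\tau>0$ is

$$
\mu_{n+1}\in\operatorname*{arg\,min}_{\mu\in\mathcal P_2(\mathbb R)}\Big\{\mathcal F(\mu)+\frac1{2\tau}W_2^2(\mu,\mu_n)\Big\},\tag{2}
$$

and $t\mapsto\mu_{\lceil t/\tau\rceil}$ is called a *discrete curve*. A *generalized minimizing movement* is a pointwise limit of discrete curves starting in $\mu_0$ along some sequence $\tau_k\downarrow0$. It is *the minimizing movement* if it is the limit for every such sequence and every choice of minimizers. We use the same terms for the corresponding curves of quantile functions.

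### 2.2 Flows of quantile functions

For $F\colon L_2\to(-\infty,\infty]$ and $F(u)<\infty$, the *regular subdifferential* $\partial F(u)$ consists of all $\xi\in L_2$ with

$$
F(w)\ge F(u)+\langle\xi,w-u\rangle+o(\|w-u\|).
$$

The *limiting subdifferential* $\partial_lF(u)\supset\partial F(u)$ consists of the weak limits of $\xi_k\in\partial F(u_k)$, where $u_k\to u$ and $\sup_kF(u_k)<\infty$, see [17]. A *strong solution* of a differential inclusion is a function in $C([0,\infty);L_2)\cap H^1_{\rm loc}((0,\infty);L_2)$ which satisfies it for a.e. $t$.

**Theorem 2.1.** *Let $F(Q_\mu)=\mathcal F(\mu)$ for $\mu\in\mathcal P_2(\mathbb R)$, and let $F=\infty$ outside $\mathcal C$. Then $\gamma$ is a Wasserstein gradient flow of $\mathcal F$ if and only if $g(t)=Q_{\gamma_t}$ is a strong solution of $\partial_tg+\partial F(g)\ni0$.*

One implication is [5, Theorem 2.4]. Since we need both, a proof is given in Appendix A.1. We also use the following classical result.

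**Theorem 2.2** ([4, Chapter III, in particular Theorem 3.6 and Lemma 3.3]). *Let $\Psi\colon L_2\to[0,\infty]$ be proper, convex and lower semicontinuous (lsc). Let $g_0\in\overline{\operatorname{dom}\Psi}$ and $f\in L_\infty(0,\infty;L_2)$. Then*

$$
\partial_tg+\partial\Psi(g)\ni f,\qquad g(0)=g_0,
$$

*has a unique strong solution, and $g_0\mapsto g(t)$ is nonexpansive. If $g_0\in\operatorname{dom}\Psi$, then for all $T>0$ we have $g\in H^1(0,T;L_2)$, and $\Psi\circ g$ is absolutely continuous on $[0,T]$ with derivative $\langle f-\partial_tg,\partial_tg\rangle$.*

## 3 The Positive Distance Kernel MMD with and without Regularization

We first compute the subdifferential of the functional and establish a comparison principle for its convex part. Existence, compactness of the scheme and uniqueness are then treated in this order.

### 3.1 General modeling

Fix $\nu\in\mathcal P_2(\mathbb R)$ and abbreviate $R^\pm=R_\nu^\pm$. We will often use that

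$$
x<y\quad\Longrightarrow\quad R^+(x)\le R^-(y).\tag{3}
$$

The functional

$$
F_\nu(u)=\int_0^1\Big((1-2s)u(s)+\int_{\mathbb R}|u(s)-y|\,d\nu(y)\Big)ds
$$

is convex and $2$-Lipschitz with respect to $\|\cdot\|_1$. By [5, Lemma 3.1], we have $\mathcal F_\nu^+(\mu)=-F_\nu(Q_\mu)$ and

$$
\partial F_\nu(u)=\{2r-2s:\ r\in L_2,\ R^-(u)\le r\le R^+(u)\text{ a.e.}\}.\tag{4}
$$

Here and below, $s$ also denotes the identity on $(0,1)$.

Let $\Psi_0$ be $0$ on $\mathcal C$ and $\infty$ elsewhere. For $\lambda>0$, let $\Psi_\lambda(u)=\frac\lambda2\|u'\|^2$ on $\mathcal C\cap H^1(0,1)$ and $\infty$ elsewhere. Each $\Psi_\lambda$ is proper, convex and lsc, is invariant under the addition of constants, and has a domain which is dense in $\mathcal C$. For $\lambda\ge0$, we set

$$
\Phi=\Psi_\lambda-F_\nu,\qquad\mathcal F_{\nu,\lambda}(\mu)=\Phi(Q_\mu),
$$

and write $\Psi=\Psi_\lambda$ when $\lambda$ is fixed. Thus $\mathcal F_{\nu,0}=\mathcal F_\nu^+$, while for $\lambda>0$ the functional $\Phi$ is the regularized functional $\widetilde F_\nu^+$ of [5].

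**Lemma 3.1.** *Let $u=Q_\mu\in\operatorname{dom}\Psi$. If $R^-(u)=R^+(u)$ a.e., that is, if $\mu$ and $\nu$ have no common atom, then*

$$
\partial\Phi(u)=\partial\Psi(u)-(2R^+(u)-2s).
$$

*Otherwise, $\partial\Phi(u)=\emptyset$.*

*Proof.* Let $\xi\in\partial\Phi(u)$. Testing with $u+c$ for constants $c\uparrow0$ and $c\downarrow0$ gives

$$
-\int_0^1(2R^-(u)-2s)\,ds\le\int_0^1\xi\,ds\le-\int_0^1(2R^+(u)-2s)\,ds.
$$

Since $R^-\le R^+$, this forces $R^-(u)=R^+(u)$ a.e.

Now assume this equality and put $f_w=2R^+(w)-2s\in\partial F_\nu(w)$. The bounded function $R^+$ is continuous at $u(s)$ for a.e. $s$. Hence $w\to u$ in $L_2$ implies $f_w\to f_u$ in measure, and thus in $L_2$. By convexity,

$$
0\le F_\nu(w)-F_\nu(u)-\langle f_u,w-u\rangle\le\langle f_w-f_u,w-u\rangle=o(\|w-u\|).
$$

So $F_\nu$ is Fréchet differentiable at $u$ with gradient $f_u$, and the formula follows. ∎

The next lemma applies the criterion of [2] to $\Psi$.

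**Lemma 3.2.** *Let $\xi\in\partial\Psi(u)$ and $\eta\in\partial\Psi(v)$. Then $\partial\Psi(u+c)=\partial\Psi(u)$ for $c\in\mathbb R$, and*

$$
\int_0^1\xi\,ds=0,\qquad\langle\xi-\eta,(u-v)_+\rangle\ge0,\qquad\int_{\{u>v\}}(\xi-\eta)\,ds\ge0.\tag{5}
$$

*The resolvent $J_\tau=(\mathrm{Id}+\tau\partial\Psi)^{-1}$ satisfies $J_\tau0=0$ and $\|J_\tau x-J_\tau y\|_\infty\le\|x-y\|_\infty$ for $x,y\in L_2$.*

*Proof.* The first two claims follow from $\Psi(\cdot+c)=\Psi$.

Let $\varphi\in C^1(\mathbb R)$ with $0\le\varphi'\le1$, and put $w=\varphi(u-v)$. The functions $(a,b)\mapsto a-\varphi(a-b)$ and $(a,b)\mapsto b+\varphi(a-b)$ are increasing in both variables. Therefore $u-w$ and $v+w$ belong to $\mathcal C$. If $\lambda>0$, then with $\theta=\varphi'(u-v)\in[0,1]$,

$$
(u-w)'=(1-\theta)u'+\theta v',\qquad(v+w)'=\theta u'+(1-\theta)v'.
$$

In all cases we get $\Psi(u-w)+\Psi(v+w)\le\Psi(u)+\Psi(v)$. Adding the subgradient inequalities at $u$ and $v$ yields $\langle\xi-\eta,\varphi(u-v)\rangle\ge0$. Both $a\mapsto a_+$ and $1_{(0,\infty)}$ are pointwise limits of positive multiples of such $\varphi$, bounded by $1+|a|$. Dominated convergence proves (5).

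Let $x\le y$, $u=J_\tau x$ and $v=J_\tau y$. Then $u-v+\tau(\xi-\eta)\le0$ for suitable subgradients, and testing with $(u-v)_+$ gives $u\le v$. Thus $J_\tau$ preserves order. It also commutes with the addition of constants, which gives the $L_\infty$ estimate. Finally, $J_\tau0=0$ since $0$ minimizes $\Psi$. ∎

Let $D=(0,\infty)\times(0,1)$, and let $\mathcal R$ be the set of measurable functions $r\colon D\to[0,1]$ modulo null sets. For $g_0\in\mathcal C$ and $r\in\mathcal R$, we denote by $S(g_0,r)$ the strong solution of

$$
\partial_tg+\partial\Psi(g)\ni2r-2s,\qquad g(0)=g_0.\tag{6}
$$

We also regard it as a measurable function on $D$. By the first identity in (5),

$$
\int_0^1(g(t)-g_0)\,ds=\int_0^t\Big(2\int_0^1r(t',s)\,ds-1\Big)dt'.\tag{7}
$$

**Lemma 3.3** (Comparison). *Let $g=S(g_0,r)$ and $h=S(h_0,q)$.*

*(i) Let $a\in\mathbb R$, and let $\beta$ be a bounded measurable function of $t$. If $g(t_0)\le h(t_0)+a$ and $r\le q+\beta$ a.e. on $(t_0,t_1)\times(0,1)$, then*

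$$
g(t)\le h(t)+a+2\int_{t_0}^t\beta\,dt'\qquad\text{for }t\in[t_0,t_1].
$$

*(ii) If $g_0=h_0$ and $r\le q$, then $g\le h$, and $r=q$ a.e. on the set $\{g=h\}\subset D$.*

*Proof.* Write $\xi=2r-2s-\partial_tg\in\partial\Psi(g)$ and $\eta=2q-2s-\partial_th\in\partial\Psi(h)$.

(i) Put $z=g-h-a-2\int_{t_0}^t\beta\,dt'$. Since $\eta\in\partial\Psi(g-z)$, Lemma 3.2 gives

$$
\frac12\frac d{dt}\|z_+\|^2=2\langle r-q-\beta,z_+\rangle-\langle\xi-\eta,z_+\rangle\le0.
$$

As $z$ is continuous and $z_+(t_0)=0$, the claim follows.

(ii) By (i), $w=h-g\ge0$. Fix $t>0$ at which $g$ and $h$ are differentiable and both inclusions hold, and let $Z=\{s:w(t,s)=0\}$. On $Z$, the forward difference quotients of $w$ are nonnegative and the backward ones are nonpositive. Hence $\partial_tw(t)=0$ a.e. on $Z$. By (5),

$$
2\int_Z(q-r)\,ds=\int_Z(\eta-\xi)\,ds=-\int_{\{h(t)>g(t)\}}(\eta-\xi)\,ds\le0.
$$

Since $q\ge r$, we conclude that $q=r$ a.e. on $Z$, for a.e. $t$. ∎

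### 3.2 Existence of the flow

By Theorem 2.1 and Lemma 3.1, the Wasserstein gradient flows of $\mathcal F_{\nu,\lambda}$ correspond exactly to the curves

$$
g=S(g_0,r)\qquad\text{with}\qquad r=R^-(g)=R^+(g)\quad\text{a.e. on }D.\tag{8}
$$

The difficulty lies in the last equality, which is not preserved under limits. We show that it holds for the greatest solution of $r=R^-(g)$.

**Theorem 3.4.** *For every $\lambda\ge0$ and all $\mu_0,\nu\in\mathcal P_2(\mathbb R)$, there exists a Wasserstein gradient flow $\gamma$ of $\mathcal F_{\nu,\lambda}$ with $\gamma_0=\mu_0$. Its quantile functions form a strong solution of*

$$
\partial_tg(t)\in-\partial\Phi(g(t)),\quad t\in(0,\infty),\qquad g(0)=Q_{\mu_0},
$$

*with the regular subdifferential $\partial\Phi$.*

*Proof.* Let $g_0=Q_{\mu_0}$. With the a.e. order, $\mathcal R$ is a complete lattice, since essential suprema and infima of arbitrary families exist on a $\sigma$-finite measure space. By Lemma 3.3, the map

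$$
\Theta\colon\mathcal R\to\mathcal R,\qquad\Theta(q)=R^-(S(g_0,q)),
$$

preserves order. By Tarski's theorem [18],

$$
r=\sup\{q\in\mathcal R:q\le\Theta(q)\}
$$

is a fixed point of $\Theta$. Put $g=S(g_0,r)$, so that $r=R^-(g)$.

Let $q=R^+(g)\ge r$ and $h=S(g_0,q)\ge g$. On $\{g<h\}$, property (3) gives

$$
q=R^+(g)\le R^-(h).
$$

Almost everywhere on $\{g=h\}$, Lemma 3.3(ii) gives

$$
q=r=R^-(g)=R^-(h).
$$

Thus $q\le\Theta(q)$, and the definition of $r$ yields $q\le r$. This proves (8). ∎

**Remark 3.5** (The equation for $\lambda=0$). For $\varphi\in C_c^\infty(\mathbb R)$ and small $\delta>0$, we have $g\pm\delta\varphi(g)\in\mathcal C$. Hence $\partial\Psi_0(g)$ is orthogonal to $\varphi(g)$. Moreover, $\int_0^12s\,\varphi(Q_\mu)\,ds=\int(R_\mu^-+R_\mu^+)\varphi\,d\mu$. Testing (6) with $\varphi(g)$ and using (8) shows that every gradient flow of $\mathcal F_\nu^+$ solves

$$
\partial_t\gamma_t+\partial_x(v_t\gamma_t)=0,\qquad v_t=\operatorname{sign}*(\nu-\gamma_t),\qquad\operatorname{sign}(0)=0.
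$$

### 3.3 Compactness of the scheme

To describe limits, we weaken (8) in the spirit of Filippov [7]. For $\varepsilon\ge0$, we call $g$ an *$\varepsilon$-solution* if there is $r\in\mathcal R$ with

$$
g=S(g(0),r),\qquad R^-(g-\varepsilon)\le r\le R^+(g+\varepsilon)\quad\text{a.e. on }D.
$$

A $0$-solution is called a *relaxed solution*. Every gradient flow is a relaxed solution, and every relaxed solution is an $\varepsilon$-solution.

**Lemma 3.6.** *For $\mathcal F=\mathcal F_{\nu,\lambda}$, minimizers in (2) exist. For any choice of them, $g_n=Q_{\mu_n}$ satisfies*

$$
g_{n+1}=J_\tau(g_n+\tau f_{n+1}),\qquad f_{n+1}=2R^+(g_{n+1})-2s.\tag{9}
$$

*Proof.* Since $\Psi\ge0$ and $F_\nu$ is Lipschitz, a minimizing sequence is bounded in $L_2$. It consists of increasing functions. By Helly's theorem and uniform integrability, a subsequence converges in $L_1$ and weakly in $L_2$. The functional $F_\nu$ is continuous in $L_1$ and the other terms are weakly lsc, so the limit is a minimizer.

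By (4), $-F_\nu(w)\le-F_\nu(g_{n+1})-\langle f_{n+1},w-g_{n+1}\rangle$, with equality at $w=g_{n+1}$. Hence $g_{n+1}$ also minimizes $\Psi(w)-\langle f_{n+1},w\rangle+\frac1{2\tau}\|w-g_n\|^2$, which is (9). ∎

**Proposition 3.7.** *Let $\lambda_k\to\lambda$ in $[0,\infty)$, let $\nu_k\to\nu$ in $\mathcal P_2(\mathbb R)$, let $u_k\to g_0$ in $\mathcal C$, and let $0\le\tau_k\to0$. For the data $(\lambda_k,\nu_k,u_k)$, let $g^k$ be a discrete curve with step size $\tau_k$ if $\tau_k>0$, and a relaxed solution if $\tau_k=0$. Then a subsequence of $(g^k)$ converges in $L_2$, locally uniformly on $[0,\infty)$, to a relaxed solution for the data $(\lambda,\nu,g_0)$.*

*Proof.* For a discrete curve, put $r_k=R^+_{\nu_k}(g^k)$. For a relaxed solution, let $r_k$ be the function in its definition. Along a subsequence, $r_k$ converges weakly-$*$ in $L_\infty(D)$ to some $r\in\mathcal R$. We show that $g^k\to g:=S(g_0,r)$, where $S$ refers to $\lambda$.

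*Step 1: Reduction to regular initial values.* Let $u\in\mathcal C\cap H^1(0,1)$. Define $h^k$ by the same recursion (9), or the same problem (6), as $g^k$. We keep the right-hand side $2r_k-2s$ fixed, but start in $u$. Resolvents and solution maps are nonexpansive in $L_2$, so for all $t$,

$$
\|g^k(t)-h^k(t)\|\le\|u_k-u\|,\qquad\|g(t)-S(u,r)(t)\|\le\|g_0-u\|.
$$

Since $\|g_0-u\|$ can be made arbitrarily small, it suffices to prove $h^k\to S(u,r)$.

*Step 2: Compactness.* Let $\tilde h^k$ be the piecewise affine interpolant of the iterates if $\tau_k>0$, and $\tilde h^k=h^k$ otherwise. In both cases,

$$
\zeta_k:=2r_k-2s-\partial_t\tilde h^k\in\partial\Psi_{\lambda_k}(h^k)\qquad\text{for a.e. }t.
$$

We have $\langle\zeta_k,\partial_t\tilde h^k\rangle\le2-\frac12\|\partial_t\tilde h^k\|^2$. Summing the subgradient inequalities between consecutive iterates, or using Theorem 2.2 if $\tau_k=0$, we get for all $T>0$

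$$
\frac12\int_0^T\|\partial_t\tilde h^k\|^2dt\le\Psi_{\lambda_k}(u)+2(T+\tau_k).
$$

Moreover, $\|h^k(t)\|_\infty\le\|u\|_\infty+2(t+\tau_k)$. This follows from Lemma 3.2 if $\tau_k>0$, and from comparison with $S(0,s)=0$ otherwise. Uniformly bounded subsets of $\mathcal C$ are relatively compact in $L_2$ by Helly's theorem. By the Arzelà–Ascoli theorem, every subsequence has a further one along which $\tilde h^k$ and $h^k$ converge locally uniformly to a common limit $h$, and $\partial_t\tilde h^k\rightharpoonup\partial_th$ in $L_2(0,T;L_2)$ for all $T$.

*Step 3: Identification of $h$.* For $w\in\mathcal C\cap H^1(0,1)$ and a bounded time interval $I$,

$$
\int_I\big(\langle\zeta_k,w-h^k\rangle+\Psi_{\lambda_k}(h^k)\big)\,dt\le|I|\,\Psi_{\lambda_k}(w).
$$

We have $\Psi_{\lambda_k}(w)\to\Psi_\lambda(w)$ and $\liminf_k\Psi_{\lambda_k}(h^k(t))\ge\Psi_\lambda(h(t))$. By Fatou's lemma, the inequality passes to the limit with $\zeta=2r-2s-\partial_th$. Shrinking $I$ to a Lebesgue point $t$ of $\zeta$, and using that $\Psi_\lambda\circ h$ is lsc, we obtain

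$$
\langle\zeta(t),w-h(t)\rangle+\Psi_\lambda(h(t))\le\Psi_\lambda(w).
$$

For $\lambda=0$, this extends to all $w\in\mathcal C$ by density. Thus $\zeta\in\partial\Psi_\lambda(h)$ a.e., so $h=S(u,r)$. This proves $g^k\to g$.

*Step 4: Identification of $r$.* Along a further subsequence, $g^k\to g$ a.e. on $D$. By the portmanteau theorem, $x_k\to x$ implies

$$
R^-(x)\le\liminf_kR^-_{\nu_k}(x_k)\le\limsup_kR^+_{\nu_k}(x_k)\le R^+(x).
$$

Hence $R^-(g)\le\liminf_kr_k\le\limsup_kr_k\le R^+(g)$ a.e. Integrating over sets of finite measure and applying Fatou's lemma gives $R^-(g)\le r\le R^+(g)$. ∎

In particular, the conclusion of [5, Theorem 3.10] does not depend on the regularization.

**Corollary 3.8.** *For every $\lambda\ge0$ and $g_0\in\mathcal C$, generalized minimizing movements exist, and each of them is a relaxed solution. If $\Phi(g_0)<\infty$, which is automatic for $\lambda=0$, then each of them satisfies $\partial_tg\in-\partial_l\Phi(g)$ for a.e. $t$.*

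The first assertion follows from Proposition 3.7. The second is proved in Appendix A.2 by the method of [17].

### 3.4 Uniqueness and stability

Solutions with the same initial value may separate. However, a positive gap between two ordered solutions never shrinks.

**Lemma 3.9.** *Let $g$ be an $\varepsilon$-solution and $h$ an $\varepsilon'$-solution. If $h(0)\ge g(0)+a$ with $a>\varepsilon+\varepsilon'$, then $h(t)\ge g(t)+a$ for all $t\ge0$.*

*Proof.* Let $r,q\in\mathcal R$ belong to $g,h$, and put $\theta=(a-\varepsilon-\varepsilon')/4$. Suppose that the claim holds at $t_0$. Lemma 3.3(i) with $\beta=1$ gives

$$
h(t)-g(t)\ge a-2\theta>\varepsilon+\varepsilon'\qquad\text{for }t\in[t_0,t_0+\theta].
$$

By (3), we have $r\le R^+(g+\varepsilon)\le R^-(h-\varepsilon')\le q$ on this interval. Lemma 3.3(i) with $\beta=0$ now proves the claim on $[t_0,t_0+\theta]$. We conclude by induction. ∎

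**Proposition 3.10.** *For $g_0\in\mathcal C$ and $T>0$, there is a Borel measure $\sigma_T$ on $\mathbb R$ with $\sigma_T(\mathbb R)\le2T$ and the following property. For all $a\in\mathbb R$ and $\varepsilon\ge0$, any two $\varepsilon$-solutions $g,h$ starting in $g_0+a$ satisfy*

$$
\sup_{t\le T}\|g(t)-h(t)\|_1\le\sigma_T([a-\varepsilon,a+\varepsilon]).
$$

*Proof.* For each $a\in\mathbb R$, use Theorem 3.4 to choose $g^a=S(g_0+a,r^a)$ satisfying (8). Put

$$
m_t(a)=\int_0^1(g^a(t)-g_0-a)\,ds.
$$

By (7), $|m_t|\le t$. For $a<b$, Lemma 3.9 gives $g^b\ge g^a+b-a$, and hence $r^a\le r^b$ by (3). Again by (7),

$$
0\le m_t(b)-m_t(a)\le m_T(b)-m_T(a)\qquad\text{for }t\le T.
$$

Let $\sigma_T$ be the Lebesgue–Stieltjes measure of the increasing function $m_T$. Its mass is at most $2T$.

For $\delta>\varepsilon$, Lemma 3.9 shows that both $g$ and $h$ lie between $g^{a-\delta}+\delta$ and $g^{a+\delta}-\delta$. Therefore, for $t\le T$,

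$$
\|g(t)-h(t)\|_1\le m_t(a+\delta)-m_t(a-\delta)\le m_T(a+\delta)-m_T(a-\delta).
$$

Letting $\delta\downarrow\varepsilon$ finishes the proof. ∎

We write $\mu^a$ for the translate of $\mu$ by $a\in\mathbb R$, so that $Q_{\mu^a}=Q_\mu+a$.

**Theorem 3.11.** *For every $\lambda\ge0$ and $\nu\in\mathcal P_2(\mathbb R)$, there is a dense $G_\delta$ set $\mathcal U\subset\mathcal P_2(\mathbb R)$ with the following properties.*

*(i) For every $\mu\in\mathcal P_2(\mathbb R)$, we have $\mu^a\in\mathcal U$ for all but countably many $a\in\mathbb R$.*

*(ii) For $\mu_0\in\mathcal U$, there is exactly one Wasserstein gradient flow $\gamma$ of $\mathcal F_{\nu,\lambda}$ with $\gamma_0=\mu_0$. It is the minimizing movement, and the discrete curves converge to it locally uniformly in time.*

*(iii) Let $\mu_0\in\mathcal U$ and $(\lambda_k,\nu_k,\mu_{0,k})\to(\lambda,\nu,\mu_0)$ in $[0,\infty)\times\mathcal P_2(\mathbb R)^2$. Let $\gamma^k$ be any gradient flows of $\mathcal F_{\nu_k,\lambda_k}$, or any discrete curves with step sizes tending to $0$, starting in $\mu_{0,k}$. Then $\sup_{t\le T}W_2(\gamma^k_t,\gamma_t)\to0$ for all $T>0$.*

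*(iv) If $\omega_\nu(\rho)=\sup_x\nu([x,x+\rho])$ satisfies $\int_0^1d\rho/\omega_\nu(\rho)=\infty$, then $\mathcal U=\mathcal P_2(\mathbb R)$.*

*Proof.* Let $\mathcal U$ be the set of $\mu_0$ for which exactly one relaxed solution starts in $Q_{\mu_0}$.

(i) Apply Proposition 3.10 with $g_0=Q_\mu$ and $\varepsilon=0$. If $\mu^a\notin\mathcal U$, then $a$ is an atom of one of the finite measures $\sigma_T$, $T\in\mathbb N$. There are only countably many such $a$.

In particular, $\mathcal U$ is dense. Its complement is the union over $j\in\mathbb N$ of the sets of initial measures which admit two relaxed solutions with $\max_{t\le j}\|g(t)-h(t)\|\ge1/j$. These sets are closed by Proposition 3.7, so $\mathcal U$ is a $G_\delta$ set.

(ii), (iii) A gradient flow exists by Theorem 3.4, and it is unique because every gradient flow is a relaxed solution. By Proposition 3.7, every subsequence of $(\gamma^k)$ has a further subsequence which converges locally uniformly to a relaxed solution, and hence to $\gamma$. This proves (iii), and constant data give the rest of (ii).

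(iv) Let $g=S(g_0,r)$ and $h=S(g_0,q)$ be relaxed solutions. The function $e(t)=\|g(t)-h(t)\|_\infty$ is lsc, and $e(t)\le2t$ by Lemma 3.3(i). Both $r$ and $q$ lie between $R^-(\min\{g,h\})$ and $R^+(\max\{g,h\})$, so $|r-q|\le\omega_\nu(e(t))$. Another application of Lemma 3.3(i) gives

$$
e(t)\le2\int_0^t\omega_\nu(e(t'))\,dt'.
$$

Osgood's lemma yields $e=0$. ∎

For $\lambda=0$, part (iii) identifies the gradient flow of $\mathcal F_\nu^+$ as the limit of the regularized flows.

To see that (i) and (iv) are sharp, we use particle solutions. Let $g(t)\in\mathcal C$ take the value $x_j(t)$ on the intervals $(s_{j-1},s_j)$ of a finite or countable partition of $(0,1)$, where

$$
\dot x_j=2R^+(x_j)-s_{j-1}-s_j.\tag{10}
$$

On the $j$-th interval, $2R^+(g)-2s-\partial_tg=s_{j-1}+s_j-2s$. For increasing $w$,

$$
\int_{s_{j-1}}^{s_j}(s_{j-1}+s_j-2s)\,w(s)\,ds\le0,\tag{11}
$$

with equality exactly if $w$ is constant on this interval. Hence $g$ is a relaxed solution for $\lambda=0$. For a single particle this holds for all $\lambda\ge0$, because constants minimize $\Psi_\lambda$. By (8), we obtain a gradient flow if each $x_j(t)$ avoids the atoms of $\nu$ for a.e. $t$.

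**Example 3.12** (Sharpness of the Osgood condition). Let $\omega\colon[0,\infty)\to[0,1]$ be continuous, increasing and concave, with $\omega(0)=0$, $\omega(1)=1$ and $\int_0^1d\rho/\omega(\rho)<\infty$. Define $\nu$ by

$$
2R^+(x)=1+\operatorname{sign}(x)\,\omega(|x|).
$$

Then $\nu$ has no atoms and $\omega_\nu\le\omega$. For a single particle, (10) reads $\dot x=\operatorname{sign}(x)\,\omega(|x|)$. This equation has infinitely many solutions with $x(0)=0$. Thus, for every $\lambda\ge0$, infinitely many gradient flows start in $\delta_0$. □

**Example 3.13** (Countably many exceptions). Let $\lambda=0$, and let $(a_j)_{j\ge1}$ be any real sequence. Choose $y_j$ such that both $(y_j)$ and $(y_j-a_j)$ increase with gaps at least $1$. Choose weights $w_j>0$ with sum $1$ such that

$$
\nu=\sum_jw_j\delta_{y_j},\qquad\mu=\sum_jw_j\delta_{y_j-a_j}
$$

have finite second moments. Put $s_0=0$ and $s_j=w_1+\dots+w_j$, and solve (10) starting from $\mu^{a_k}$.

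If $2R^+(x_j(0))>s_{j-1}+s_j$, the $j$-th equation has a strictly increasing solution. If $2R^-(x_j(0))<s_{j-1}+s_j$, it has a strictly decreasing one. If neither holds, then $x_j(0)$ is an equilibrium and is not an atom of $\nu$. All speeds are at most $2$, so the particles stay ordered up to time $1/4$. This gives a gradient flow on $[0,1/4]$, which can be continued by Theorem 3.4.

For $j=k$ we have $x_k(0)=y_k$, where $R^-=s_{k-1}$ and $R^+=s_k$. Hence both directions are possible, and uniqueness fails for every $\mu^{a_k}$. In particular, the exceptional translations in Theorem 3.11(i) can be dense in $\mathbb R$. □

## 4 The Implicit Euler Scheme

In this section, let $\lambda=0$. Then $J_\tau$ is the orthogonal projection $P$ onto $\mathcal C$, and (9) is a projected implicit Euler scheme. We estimate its error and then compute it in two examples.

### 4.1 Rate of convergence

For $u\in\mathcal C$ and $f\in L_2$, the strong solution of $\partial_tg+\partial\Psi_0(g)\ni f$ with $g(0)=u$ is

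$$
g(t)=P(u+tf).\tag{12}
$$

This is [15, Theorem 2.6] if $f$ is constant on every interval on which $u$ is constant. In particular, it holds for strictly increasing $u$. The general case follows by replacing $u$ with $u+\delta s$ and letting $\delta\downarrow0$, since both sides of (12) are nonexpansive in $u$.

**Theorem 4.1.** *Let $\mu,\nu\in\mathcal P_2(\mathbb R)$ and $T,\kappa>0$. There is a set $A\subset\mathbb R$ of Lebesgue measure at most $\kappa$ such that the following holds for $a\notin A$. If $\gamma$ is a gradient flow of $\mathcal F_\nu^+$ and $(\mu_n)$ solves (2) with any step size $\tau>0$, both starting in $\mu^a$, then*

$$
\max_{n\tau\le T}W_p(\mu_n,\gamma_{n\tau})\le2T\Big(\frac{8\tau}\kappa\Big)^{1/p}\qquad\text{for all }1\le p<\infty.
$$

*In particular, for a.e. $a\in\mathbb R$, the error is $O(\tau)$ in $W_1$ and $O(\sqrt\tau)$ in $W_2$.*

*Proof.* Let $g(t)=Q_{\gamma_t}$. With the notation of (9), define

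$$
\hat g(t)=P\big(g_n+(t-n\tau)f_{n+1}\big),\qquad n\tau\le t\le(n+1)\tau.
$$

This curve is continuous and satisfies $\hat g(n\tau)=g_n$. By (12), it equals $S(Q_\mu+a,r)$, where $r(t)=R^+(g_{n+1})$ on $(n\tau,(n+1)\tau]$. On this interval, Lemma 3.2 gives

$$
\|\hat g(t)-g_{n+1}\|_\infty\le\tau\|f_{n+1}\|_\infty\le2\tau.
$$

Hence $\hat g$ is a $2\tau$-solution. For $t\le T$, Proposition 3.10, applied to $Q_\mu$, and Lemma 3.3(i) yield

$$
\|\hat g(t)-g(t)\|_1\le\sigma_T([a-2\tau,a+2\tau]),\qquad\|\hat g(t)-g(t)\|_\infty\le2T.
$$

The Hardy–Littlewood maximal inequality on the line states that, for $M>0$, the set

$$
A=\Big\{a\in\mathbb R:\ \sup_{\rho>0}\frac{\sigma_T([a-\rho,a+\rho])}{2\rho}>M\Big\}
$$

has measure at most $2\sigma_T(\mathbb R)/M$. We take $M=4T/\kappa$, so that $A$ has measure at most $\kappa$. For $a\notin A$,

$$
\|\hat g(t)-g(t)\|_p^p\le(2T)^{p-1}\cdot4\tau M=(2T)^p\,\frac{8\tau}\kappa.
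$$

Setting $t=n\tau$ proves the estimate. The last assertion follows since $\kappa$ is arbitrary. ∎

### 4.2 Examples

**Example 4.2** (Optimality of the rate). Let $\nu=\delta_0$ and $g_0(s)=s-b$ with $b\in(0,1)$. These initial values are translates of the uniform distribution. For $t\le1/2$, the function

$$
g(t,s)=s-b+2t\,(1_{\{s>b\}}-s)
$$

is increasing in $s$ and has the sign of $s-b$ for $s\ne b$. It therefore satisfies (8) and defines a gradient flow $\gamma$ on $[0,1/2]$.

One step of the scheme minimizes

$$
\int_0^1\Big((2s-1)v-|v|+\frac{(v-g_n)^2}{2\tau}\Big)ds
$$

over $v\in\mathcal C$. Put $z=g_n-(2s-1)\tau$. Where $z\ne0$, the integrand has the unique minimizer $v=z+\tau\operatorname{sign}z$. In the first step, $z$ changes sign at $b_\tau=(b-\tau)/(1-2\tau)$, which lies in $(0,1)$ for small $\tau$. Afterwards $|g_n|>\tau$ a.e., so the signs do not change again. Thus the pointwise minimizers are

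$$
g_n(s)=s-b+2n\tau\,(1_{\{s>b_\tau\}}-s).
$$

For $n\tau\le1/2$ they belong to $\mathcal C$, so they are the iterates. Consequently,

$$
W_p(\mu_n,\gamma_{n\tau})=2n\tau\,|b_\tau-b|^{1/p}=2n\tau\Big(\frac{|2b-1|\,\tau}{1-2\tau}\Big)^{1/p}.
$$

For every $b\ne1/2$, the error on $[0,1/2]$ has exactly the order $\tau^{1/p}$. □

The last example shows that $\partial_l\Phi$ cannot be replaced by $\partial\Phi$ in Corollary 3.8. This is why Theorem 3.4 needs a separate construction.

**Example 4.3** (A minimizing movement which is not a gradient flow). Let

$$
\nu=\tfrac18\Lambda_{(-3,0)}+\tfrac18\delta_0+\tfrac12\delta_{100},\qquad\mu_0=\tfrac12\delta_{e^{-45}-1}+\tfrac12\delta_{90}.
$$

Then $R^+(x)=(x+3)/8$ on $[-3,0)$ and $R^+=1/2$ on $[0,100)$. We claim that the minimizing movement exists and equals

$$
\gamma_t=\tfrac12\delta_{e^{t/4-45}-1}+\tfrac12\delta_{90-t/2}\quad\text{for }t\le180,\qquad\gamma_t=\delta_0\quad\text{for }t\ge180.
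$$

Since $\nu$ has an atom at $0$, this curve violates (8). So no gradient flow starting in $\mu_0$ is a generalized minimizing movement.

*The scheme does not split atoms.* By (9) and Lemma 3.2, $\|g_{n+1}-g_n\|_\infty\le2\tau$. If $g_n$ is constant on $I=(s_1,s_2)$, the contribution of $I$ to the objective at $v=g_{n+1}$ has the form

$$
\int_I(2s-s_1-s_2)\,v\,ds+\int_I\varphi(v)\,ds
$$

with a continuous function $\varphi$. By (11), the first term is positive unless $v$ is constant on $I$. Replacing $v$ on $I$ by a minimizer of $\varphi$ on $[v(s_1+),v(s_2-)]$ preserves monotonicity, removes the first term and does not increase the second. Hence $v$ is constant on $I$.

Thus $\mu_n=\frac12\delta_{x_n}+\frac12\delta_{y_n}$ with $x_n\le y_n$. Since $P$ preserves integrals, (9) gives

$$
x_{n+1}+y_{n+1}=x_n+y_n+2\tau\big(R^+(x_{n+1})+R^+(y_{n+1})-1\big).\tag{13}
$$

If $x_{n+1}<y_{n+1}$, then $\partial\Psi_0(g_{n+1})$ is also orthogonal to $1_{(0,1/2)}$, and

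$$
x_{n+1}=x_n+\tau\big(2R^+(x_{n+1})-\tfrac12\big),\qquad y_{n+1}=y_n+\tau\big(2R^+(y_{n+1})-\tfrac32\big).\tag{14}
$$

*The left particle arrives early.* Let $\tau\le1/4$, and let $N$ be the first index with $x_N\ge0$. We show by induction that

$$
x_n+1=e^{-45}(1-\tau/4)^{-n},\qquad y_n=90-n\tau/2\qquad\text{for }n<N.
$$

Suppose that these formulas hold for some $n<N$. Since $x_n<0$ and $-\log(1-z)\ge z+z^2/2$, we have $n\tau(1+\tau/8)<180$. Therefore $y_n>90\tau/(8+\tau)>10\tau$, and

$$
-3<x_{n+1}<2\tau<8\tau<y_{n+1}<100.
$$

So (14) applies. It gives the formula for $y_{n+1}$, and the one for $x_{n+1}$ if $n+1<N$.

It follows that $N$ is finite, and $-2\tau\le x_{N-1}<0$ implies $N\tau\to180$ as $\tau\downarrow0$. Hence $c=x_N+y_N$ satisfies $c>8\tau$ and $c\to0$.

*Both particles stay near the origin.* Let $\tau$ be so small that $c+2\tau<100$. Suppose that $x_n\ge0$ and $x_n+y_n=c$, as is the case for $n=N$. Then $y_n\in[c/2,c]$, so $y_{n+1}\in(0,100)$. If $x_{n+1}=y_{n+1}$, then $x_{n+1}>0$. Otherwise, $x_{n+1}\ge-2\tau>-1$ and (14) give $x_{n+1}>x_n\ge0$. In both cases, (13) yields $x_{n+1}+y_{n+1}=c$.

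Thus $0\le x_n\le y_n\le c$ for all $n\ge N$. Letting $\tau\downarrow0$ proves the claim. □

## A Appendix

### A.1 Proof of Theorem 2.1

By the isometry, $\gamma$ is of class $AC^2_{\rm loc}$ if and only if $g$ is of class $H^1_{\rm loc}$, and $\gamma$ is continuous at $0$ if and only if $g$ is. Assume this regularity, and let $g$ be differentiable at $t$.

On an interval where $g(t)$ is constant, the forward difference quotients of $g$ are increasing in $s$ and the backward ones are decreasing. Hence $\partial_tg(t)$ is constant there. It follows that $\partial_tg(t)=w_t\circ g(t)$ for some $w_t\in L_2(\gamma_t)$, see [15, (2.29)].

For $\varphi\in C_c^\infty(\mathbb R)$, the continuity equation gives

$$
\int\varphi'v_t\,d\gamma_t=\frac d{dt}\int_0^1\varphi(g(t))\,ds=\int\varphi'w_t\,d\gamma_t\qquad\text{for a.e. }t.
$$

By separability, the exceptional null set can be chosen independently of $\varphi$. The derivatives $\varphi'$ are dense in $C_0(\mathbb R)$, and hence in $L_2(\gamma_t)$. Therefore $v_t=w_t$, that is, $\partial_tg(t)=v_t\circ g(t)$ for a.e. $t$.

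Finally, the formula for $\pi_{\mu,\eta}$ shows that $\xi\in\partial\mathcal F(\mu)$ if and only if $\xi\circ Q_\mu\in\partial F(Q_\mu)$. Taking $\mu=\gamma_t$ and $\xi=-v_t$ proves both implications. ∎

### A.2 Proof of the second assertion of Corollary 3.8

We use De Giorgi's identity [1, Theorem 3.1.4]. For $u\in\operatorname{dom}\Phi$ and $\theta>0$, let $M_\theta(u)$ be the set of minimizers of $\Phi+\frac1{2\theta}\|\cdot-u\|^2$, which is nonempty by Lemma 3.6. Put $d_\theta(u)=\sup\{\|v-u\|:v\in M_\theta(u)\}$. Then

$$
\frac{\|v-u\|^2}{2\tau}+\int_0^\tau\frac{d_\theta(u)^2}{2\theta^2}\,d\theta=\Phi(u)-\Phi(v)\qquad\text{for }v\in M_\tau(u).
$$

Let $g$ be the limit of discrete curves with step sizes $\tau_k$ and iterates $g_n^k$. By Proposition 3.7, we may assume that the convergence is locally uniform. For $t=n\tau_k+\theta$ with $0<\theta\le\tau_k$, set $G_k(t)=d_\theta(g_n^k)/\theta$, and let $G=\liminf_kG_k$. Summing the identity over the steps, and using lower semicontinuity and Fatou's lemma, we get

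$$
\frac12\int_0^T\big(\|\partial_tg\|^2+G^2\big)\,dt\le\Phi(g_0)-\Phi(g(T)).\tag{15}
$$

Since $g$ is a relaxed solution, Theorem 2.2 shows that $g$, $\Psi\circ g$ and $F_\nu\circ g$ are absolutely continuous on $[0,T]$. Fix $t$ at which all three are differentiable and $G(t)<\infty$.

Pass to a subsequence with $G_k(t)\to G(t)$, and choose $v_k\in M_\theta(g_n^k)$, where $t=n\tau_k+\theta$. Then $v_k\to g(t)$ and $\Phi(v_k)\le\Phi(g_0)$. Moreover, $\xi_k=(g_n^k-v_k)/\theta$ belongs to $\partial\Phi(v_k)$ and has norm at most $G_k(t)$. A weak cluster point $\xi$ therefore satisfies

$$
\xi\in\partial_l\Phi(g(t)),\qquad\|\xi\|\le G(t).
$$

By Lemma 3.1, the boundedness of $\partial F_\nu$ and the strong-weak closedness of convex subdifferentials, we can write $\xi=\eta-f$ with $\eta\in\partial\Psi(g(t))$ and $f\in\partial F_\nu(g(t))$. The functions $\Psi\circ g-\langle\eta,g\rangle$ and $F_\nu\circ g-\langle f,g\rangle$ are minimal at $t$. Hence $(\Phi\circ g)'(t)=\langle\xi,\partial_tg(t)\rangle$, and

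$$
\tfrac12\|\partial_tg(t)\|^2+\tfrac12G(t)^2+(\Phi\circ g)'(t)\ge\tfrac12\|\partial_tg(t)+\xi\|^2\ge0.
$$

By (15), the left-hand side has a nonpositive integral over $(0,T)$, so it vanishes a.e. Thus $-\partial_tg(t)=\xi\in\partial_l\Phi(g(t))$ for a.e. $t$. ∎
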